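# When Safety Does Not Require Identifying the Actuation: Sample Complexity of Data-Driven Control Synthesis from Exact Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Certificate Functions (CCFs) yield stability and safety guarantees from data when the input matrix is unknown, and it has been suggested that they need less data than identifying that matrix. We determine when this is true for Lipschitz control-affine systems with $n$ states and $m$ inputs. We assume a known CCF with a positive margin, exact measurements, and freely chosen sampling times. From one strictly feasible initial input, our randomized sampled-data controller keeps the data-driven robust program feasible for all time. With unbounded inputs and fixed regularity constants and margin, it takes on average $O(\sqrt{sm})$ samples per unit time when $m\le n$ and the input matrix has effective rank at most $s$. In general it takes $O(\min\{m,n\}+m^{1/3})$. For $n\ge3$ and large $m$, the first rate is worst-case optimal among all almost surely safe controllers, and the second among those that enforce the CCF inequality. Deterministic controllers, and controllers with a fixed input bound, need order $m$. Offline, on a compact region in fixed state dimension, the worst-case cost of certifying a nondegenerate CCF grows as $m^{n/(n+2)}$ with randomization and as $m$ without it.

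## I. Introduction

A controller that must keep a poorly modeled system safe needs evidence about what its inputs do. This evidence is expensive, since it comes from experiments on the system being protected. The expense is most pronounced when there are many actuators whose effect changes with the state. It is therefore important to know how much of the actuation has to be learned.

Control Certificate Functions (CCFs), which include control Lyapunov and barrier functions [2], are a natural setting for this question. Taylor, Dorobantu, Dean, Recht, Yue, and Ames [1] turn data and Lipschitz bounds into a convex program whose feasible inputs satisfy the CCF inequality for the true system. They characterize its feasibility at a single state and suggest that data collection could avoid determining the whole input-to-state map. They give no such procedure and leave recursive feasibility open. The difficulty is that, although only one input direction matters at each state, that direction is itself unknown.

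Related work provides sufficient conditions. Castañeda et al. [3] maintain feasibility of a Gaussian process filter through event-triggered measurements, under nondegeneracy assumptions along the trajectory. Capone et al. [4] obtain high-probability safety from noisy data, with a sample count governed by the information gain of a kernel. Under Lipschitz priors, myopic control [5] repeatedly probes $m+1$ inputs, while [6], [7] maintain interval enclosures of the vector fields. Minimax rates for learning Lyapunov controllers from demonstrations are known when the input matrix is given [8]. For unknown actuation, we know of no earlier lower bound on the sampling rate required for safety, and no upper bound sublinear in the number of inputs.

**Our contribution:** We bound the number of samples from above and below for Lipschitz plants with exact measurements and a CCF that holds with a margin.

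- Section III constructs a recursively feasible controller. It builds a candidate input from a few random directions and tests that input repeatedly while using it. Randomness affects the sample count but never the CCF inequality.
- Section IV proves lower bounds for arbitrary sampled-data controllers, for $n\ge3$ and large $m$. With unbounded inputs, the optimal rate for safety is $\Theta(\sqrt{sm})$ when $m\le n$, where $s$ is the effective rank of the actuation. With no rank restriction, the optimal rate for certification is $\Theta(\min\{m,n\}+m^{1/3})$. A rate $o(m)$ is achievable exactly when randomization is allowed, $s=o(m)$, and the input bound tends to infinity.
- Section V determines the worst-case cost of collecting a certifying dataset offline, in fixed state dimension.

Several tools come from optimization. Gaussian directional estimates are standard there [9], as is their improved behavior under low effective rank [10]. Our lower bounds adapt resisting oracles and chains of hidden directions [11], [12], and the empty-ball argument of certified Lipschitz optimization [13].

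## II. Background

This section recalls certification from data and specifies the plants and controllers under study. Norms are Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\bar n\triangleq\min\{m,n\}$.

### A. Control Certificate Functions

Consider the system
$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Given a continuously differentiable $C:\mathbb R^n\to\mathbb R$ and a comparison function $\alpha:\mathbb R\to\mathbb R$, define
$$\sigma(x,u)\triangleq\nabla C(x)^\top F(x,u)+\alpha(C(x))=b(x)+a(x)^\top u,$$
where $a=g^\top\nabla C$ and $b=\nabla C^\top f+\alpha\circ C$. The *CCF inequality* is $\sigma(x,u)\le0$.

We work on a closed region $\mathcal X$ and write $\mathcal X^+$ for the set of points within distance one of it.

**Assumption 1.** For a known $M\ge1$, on $\mathcal X^+$ we have $\|\nabla C\|\le M$, and $\nabla C$ and $\alpha\circ C$ are $M$-Lipschitz.

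### B. Model Uncertainty

**Definition 1 (Plant Class).** Let $\gamma\in(0,1]$ and $s\in\{1,\dots,\bar n\}$. The class $\Sigma$ consists of the plants $(f,g)$ such that:

1. $f$ and $g$ are $M$-Lipschitz on $\mathbb R^n$;
2. $\|f\|\le M$, $\|g\|\le M$, and $\|g\|_F\le M\sqrt s$ on $\mathcal X^+$;
3. $\min_{\|u\|\le1}\sigma(x,u)=b(x)-\|a(x)\|\le-\gamma$ on $\mathcal X$.

We call $s$ the *effective rank*. A matrix of full rank can have small $s$ if its singular values decay, and $s=\bar n$ imposes no restriction. Condition 3 quantifies the assumption in [1] that $C$ is a CCF for the true system. A margin of this form also appears in [4].

We use the construction of [1] with a zero nominal model. A dataset of triples $(x_i,u_i,\dot x_i)$, with $\dot x_i=F(x_i,u_i)$, defines
$$\mathcal U(x)=\big\{(\hat f,\hat g)\in\mathbb R^n\times\mathbb R^{n\times m}:\ \|\hat f+\hat gu_i-\dot x_i\|\le M(1+\|u_i\|)\|x-x_i\|\ \text{for all } i\big\},$$
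$$\bar\sigma(x,u)=\sup_{(\hat f,\hat g)\in\mathcal U(x)}\nabla C(x)^\top(\hat f+\hat gu)+\alpha(C(x)).$$
An input is *certified* at $x$ if $\bar\sigma(x,u)\le0$. The certified inputs form a convex set, which is the feasible set of the robust program in [1]. Since $(f(x),g(x))\in\mathcal U(x)$, we have $\sigma\le\bar\sigma$.

### C. Sampled-Data Controllers

In Sections III and IV, $\mathcal X=\{C\le\ell\}$ with $\alpha(\ell)\ge0$. A trajectory along which $\sigma<0$ cannot leave this set, because $\dot C<0$ whenever $C=\ell$.

**Example 1 (Safety and Practical Stability).** For a barrier function, take $\ell=0$, so that $\mathcal X$ is the safe set. If unit inputs can make a Lyapunov function $V$ decay at rate $\lambda$ on $\mathcal X$, take $C=V-\varepsilon$ and $\alpha(C)=\lambda C$. The margin is then $\lambda\varepsilon$, and the CCF inequality gives exponential convergence to $\{V\le\varepsilon\}$.

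At time $t_i$, starting from $t_0=0$, the controller reads $x_i=x(t_i)$ and selects $u_i$. It then reads $\dot x_i$ and selects a finite $t_{i+1}>t_i$. The input is constant on the *hold* $[t_i,t_{i+1})$. Decisions are measurable functions of the observations and of a random seed independent of the plant. We write $N(T)$ for the number of samples in $[0,T]$.

**Assumption 2.** We have $x(0)\in\mathcal X$, and the controller is given an input $u_{\rm init}$ of norm at most one, together with a negative upper bound on $\sigma(x(0),u_{\rm init})$.

**Definition 2 (Safe and Certifying Controllers).** A controller is *safe* if, for every plant in $\Sigma$, almost surely $t_i\to\infty$ and $x(t)\in\mathcal X$ for all $t$. It is *certifying* if, in addition, $u(t)$ is certified at $x(t)$ by the samples taken in $[0,t]$, for all $t$.

## III. Recursively Feasible Control Synthesis

In this section we build a certifying controller from three lemmas. The first shows that a sample certifies its own input nearby, however little is known about other inputs. Set $\Lambda=3M^2$.

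**Lemma 1 (One-Sample Certificate).** *If $(x_i,u_i,\dot x_i)$ is in the dataset and $x,x_i\in\mathcal X^+$, then*
$$\bar\sigma(x,u_i)\le\sigma(x_i,u_i)+\Lambda(1+\|u_i\|)\|x-x_i\|.$$
*In particular, $\sigma(\cdot,u)$ is $\Lambda(1+\|u\|)$-Lipschitz on $\mathcal X^+$.*

*Proof.* The $i$th constraint in $\mathcal U(x)$ gives
$$\bar\sigma(x,u_i)\le\nabla C(x)^\top\dot x_i+\alpha(C(x))+M^2(1+\|u_i\|)\|x-x_i\|.$$
Replacing $x$ by $x_i$ in the first two terms changes them by at most $(M\|\dot x_i\|+M)\|x-x_i\|$, and $\|\dot x_i\|\le M(1+\|u_i\|)$. The last claim follows from $\sigma\le\bar\sigma$. ∎

Call $u_b$ a *backup* if the controller knows some $\mu>0$ with $\sigma(x,u_b)\le-\mu$ at the current state. As in [5], small perturbations reveal the effect of inputs that are never applied.

**Lemma 2 (Safe Probing).** *Suppose a backup $u_b$ is available at $x_*\in\mathcal X$. Given inputs $v_1,\dots,v_k$ and $\eta\in(0,1]$, the controller can compute every $F(x_*,v_j)$ to within $\eta$ using $k+1$ samples. Meanwhile $\bar\sigma(x(t),u(t))<0$, $\|u(t)-u_b\|\le1$, and $\|x(t)-x_*\|\le\eta$. Afterwards $u_b$ is still a backup.*

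*Proof.* Choose $\epsilon>0$ with $\epsilon\|v_j-u_b\|\le\min\{1,\mu/(4M^2)\}$ for all $j$. Apply $u_b$, and then each $u_b+\epsilon(v_j-u_b)$, over a total time $\tau$. Each of these inputs satisfies $\sigma(x_*,u)\le-3\mu/4$ and $1+\|u\|\le W\triangleq2+\|u_b\|$.

The speed in $\mathcal X^+$ is at most $MW$. Hence, if $D\triangleq MW\tau\le\eta$, all states visited are within $D$ of each other. By Lemma 1, both $\bar\sigma(x(t),u(t))$ and $\sigma(x(t),u_b)$ are at most $-3\mu/4+2\Lambda WD$.

Number these samples $0,\dots,k$. Since $F$ is affine in $u$,
$$\|\dot x_0+(\dot x_j-\dot x_0)/\epsilon-F(x_*,v_j)\|\le MWD/\epsilon.$$
It remains to take $\tau$ so small that also $2\Lambda WD\le\mu/4$ and $MWD\le\epsilon\eta$. ∎

We next construct a useful input from $k$ directions. Fix an integer $k\in[s,m]$ and set
$$K=1000M^2,\qquad \kappa=K\sqrt{m/k},\qquad r=\frac{\gamma}{K(1+\sqrt{\bar n/k})}. \tag{2}$$
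For $x_*\in\mathcal X$ and a matrix $G\in\mathbb R^{m\times k}$ with independent standard normal entries, define
$$u_*=-\frac2{\sqrt k}\,\frac{GG^\top a(x_*)}{\max\{\|G^\top a(x_*)\|,\ \gamma\sqrt k/8\}}. \tag{3}$$
This input depends on the plant only through the $k$ numbers $G^\top a(x_*)$. When $k\ll m$ it is typically long and nearly orthogonal to $a(x_*)$. Its orthogonal part is random, however, and has little effect on a fixed plant.

**Lemma 3 (Sketched Input).** *With probability at least $1/8$, every $u$ with $\|u-u_*\|\le\gamma/K$ and every $x$ with $\|x-x_*\|\le r$ satisfy*
$$1+\|u\|\le\kappa,\qquad\|F(x,u)\|\le K,\qquad\sigma(x,u)\le-\gamma/2. \tag{4}$$
*For $k=m$, the same conclusion holds surely if (3) is replaced by $u_*=-a(x_*)/\max\{\|a(x_*)\|,\gamma/4\}$.*

*Proof.* Write $a(x_*)=\|a(x_*)\|\hat a$ with $\|\hat a\|=1$, and let $\zeta=G^\top\hat a$. Then $u_*=-\vartheta\bar u$ for some $\vartheta\in[0,1]$, where
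$$\bar u=\frac2{\sqrt k}\frac{G\zeta}{\|\zeta\|}=\frac2{\sqrt k}\big(\|\zeta\|\hat a+\xi\big).$$
The vector $\xi=(I-\hat a\hat a^\top)G\zeta/\|\zeta\|$ is standard normal on $\hat a^\perp$, because $(I-\hat a\hat a^\top)G$ is independent of $\zeta$. Consequently,
$$\mathbb E\|\bar u\|\le3\sqrt{m/k},\qquad\mathbb E\|g(x_*)\bar u\|\le2M(1+\sqrt{s/k})\le4M.$$

We also need to bound $Z=\sup_{\|x-x_*\|\le r}\|(g(x)-g(x_*))\bar u\|$. The Sudakov–Fernique inequality [14, Thm. 7.2.11] states that if two centered Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. For $\|x-x_*\|\le r$ and $\|v\|\le1$, take
$$X_{x,v}=v^\top(g(x)-g(x_*))\xi,\qquad Y_{x,v}=\sqrt2M\big((x-x_*)^\top\xi_1+rv^\top\xi_2\big),$$
with $\xi_1,\xi_2$ independent standard normal vectors in $\mathbb R^n$. The increments of $X$ have standard deviation at most $M\|x-x'\|+Mr\|v-v'\|$. The inequality therefore applies and gives $\mathbb E\sup X\le3Mr\sqrt n$. Also $\mathbb E\sup X\le Mr\,\mathbb E\|\xi\|\le Mr\sqrt m$. Hence
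$$\mathbb EZ\le6Mr(1+\sqrt{\bar n/k})=6M\gamma/K.$$

The Chernoff bound gives $\mathbb P(\|\zeta\|^2<k/4)\le(e^{3/4}/4)^{k/2}<3/4$. Apply Markov's inequality three times, each with failure probability $1/24$. With probability at least $1/8$,
$$\|\zeta\|\ge\sqrt k/2,\quad\|\bar u\|\le72\sqrt{m/k},\quad\|g(x_*)\bar u\|\le96M,\quad Z\le144M\gamma/K.$$

On this event $\sigma(x_*,u_*)\le-3\gamma/4$. Indeed, if $\vartheta=1$, then $a(x_*)^\top u_*\le-\|a(x_*)\|$ and the margin condition applies. If $\vartheta<1$, then $\|a(x_*)\|<\gamma/4$, so $b(x_*)\le-3\gamma/4$, while $a(x_*)^\top u_*\le0$.

For $x$ and $u$ as in the statement, we have
$$\|F(x_*,u_*)\|\le97M,\qquad\|F(x,u)-F(x_*,u_*)\|\le146M\gamma/K.$$
It follows that
$$\sigma(x,u)-\sigma(x_*,u_*)\le146M^2\gamma/K+97M^2r+Mr\le\gamma/4.$$
These estimates give (4).

The deterministic input has norm at most one, and the same two cases show that $\sigma(x_*,u_*)\le-3\gamma/4$. The last two displays hold for it directly. ∎

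The controller cannot know in advance whether the event in Lemma 3 has occurred, so it tests the input as it goes. Set
$$\delta=\min\{r/8,\ \gamma/(8\Lambda\kappa)\},\qquad H=\lfloor r/(4\delta)\rfloor\ge r/(8\delta).$$
Starting with the backup $u_{\rm init}$, the controller repeats the following *round*.

1. **Sketch.** Let $x_*$ be the current state and draw a new $G$. Probe the zero input and the columns of $G$ using Lemma 2. Choose $\eta\le r/4$ small enough to obtain an input $u$ within $\gamma/K$ of (3). This is possible because, for fixed $G$, (3) is a known Lipschitz function of $G^\top a(x_*)$. If $1+\|u\|>\kappa$, end the round.
2. **Test.** Probe $u$, with $\eta\le\delta$ small enough to estimate $F(x,u)$ to within $\gamma/(8M)$ at the state $x$ where probing ends. End the round unless the estimated $\sigma(x,u)$ is at most $-3\gamma/8$ and the estimated $\|F(x,u)\|$ is at most $3K/2$.
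3. **Hold.** Apply $u$ for time $\delta/(4K)$ and make it the backup. End the round after $H$ such holds, and otherwise return to Step 2.

Our first main result is the guarantee for this controller.

**Theorem 1 (Recursive Feasibility).** *Under Assumptions 1 and 2, for each integer $k\in[s,m]$ this controller is certifying. Its inputs have norm at most $K\sqrt{m/k}$, and for every plant in $\Sigma$ and every $T\ge0$,*
$$\mathbb EN(T)\le\frac{c_M}{\gamma}(1+T)\Big(k+\sqrt{k\bar n}+\sqrt{m/k}\Big), \tag{5}$$
*where $c_M$ depends only on $M$. There is also a deterministic certifying controller with $N(T)\le c_M\gamma^{-1}(1+T)m$.*

*Proof.* *1) Feasibility:* Lemma 2 covers Steps 1 and 2. A passed test implies $\sigma(x,u)\le-\gamma/4$ and $\|F(x,u)\|\le2K$, whatever $G$ was drawn. Within distance $\delta$ of $x$, the speed under $u$ is at most $2K+M\kappa\delta<4K$. The state therefore moves by at most $\delta$ in Step 3.

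Lemma 1, applied to the sample at the start of this hold, gives
$$\bar\sigma(x(t),u)\le-\gamma/4+\Lambda\kappa\delta\le-\gamma/8$$
throughout the hold and at its end. Thus $u$ is a valid new backup. By induction, $\bar\sigma<0$ at all times and the state remains in $\mathcal X$. Every backup has norm at most $\kappa-1$, which gives the input bound.

*2) Sample count:* Call a round *good* if the event in Lemma 3 occurs. Given the past, this has probability at least $1/8$. During a round the state stays within $r/4+2\delta H\le r$ of $x_*$. A good round therefore passes every test and lasts at least $H\delta/(4K)\ge r/(32K)$.

At most $1+32KT/r$ good rounds begin in $[0,T]$. Whether a round begins by time $T$ is decided before its matrix $G$ is drawn. The expected number of all rounds beginning in $[0,T]$ is thus at most $8(1+32KT/r)$. Each uses at most $k+2+3H$ samples, so
$$\mathbb EN(T)\le256K(1+T)(3k/r+1/\delta).$$
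Substituting (2) gives (5), and in particular $t_i\to\infty$ almost surely.

For the deterministic controller, take $k=m$, probe the coordinate vectors, and use the second input in Lemma 3. Every round is then good. ∎

**Remark 1.** The construction can filter a nominal controller $k_d$ with $\|k_d\|\le1$. Before each round, run Steps 2 and 3 with the current value of $k_d$, repeating until a test fails. This adds three samples per hold of length $\delta/(4K)$ and two per round, so (5) persists. The filter begins a round only when the nominal input has $\sigma>-\gamma/2$.

## IV. Lower Bounds

In this section we bound the sampling rate of every safe controller, whether or not it solves a robust program. Let $y$ and $w$ be the first two state coordinates, and take
$$C=\tfrac12(y^2+w^2-1),\qquad\alpha(C)=C,\qquad\mathcal X=\{C\le0\}. \tag{6}$$
Initially $w=1/2$, all other coordinates vanish, and $u_{\rm init}=0$, so that $\sigma=-3/8$. The set $\mathcal X$ is an unbounded cylinder, which allows the plant to keep presenting new dynamics.

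We use the following standard fact about adaptive linear measurements (compare [15, Lemma G.3]).

**Lemma 4 (Hidden Direction).** *Let $\theta$ be uniform on the unit sphere of a $D$-dimensional subspace $E$. Let $v_1,\dots,v_k$ be vectors such that $v_i$ is a measurable function of $\theta^\top v_1,\dots,\theta^\top v_{i-1}$. Then, with probability at least $1-k/(D\rho^2)$,*
$$|\theta^\top v|\le\rho\|v\|\quad\text{for all }v\in\operatorname{span}\{v_1,\dots,v_k\}.$$

*Proof.* Projecting the $v_i$ onto $E$ preserves the measurements and does not increase norms, so assume $v_i\in E$. Let $P$ be the projection onto their span. By Markov's inequality, it suffices to show $\mathbb E\|P\theta\|^2\le k/D$. This is trivial if $k\ge D$.

Otherwise, orthonormalize the vectors in order, substituting a new direction for each redundant one. This can only enlarge the span. Given the first $i-1$ measurements, the remaining component of $\theta$ is uniform on a sphere in the unmeasured subspace. The measurements therefore have the joint law of $k$ fixed coordinates of $\theta$, whose squares have expected sum $k/D$. ∎

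Our second main result is the following.

**Theorem 2 (Necessary Sampling Rates).** *There are absolute constants $M_0,m_0,c>0$ with the following property. Let $n\ge3$, $m\ge m_0$, $M\ge M_0$, and $\gamma\le3/8$, and consider any safe controller for (6). For each applicable value of $R$ below, there is a plant in $\Sigma$ on which, almost surely, $\liminf_{T\to\infty}N(T)/T\ge cR$:*

1. *$R=\sqrt{s\bar n}$;*
2. *$R=(m/\log^2m)^{1/3}$;*
3. *$R=m^{1/3}$, if on every plant the controller almost surely satisfies the CCF inequality at all times, and in particular if it is certifying;*
4. *$R=m/U^2$, if its inputs have norm at most $U$, where $U\ge1$;*
5. *$R=m$, if it is deterministic.*

The proof uses two families of plants. In the first, a poorly aligned input quickly loses its effect, so the controller must learn a hidden direction accurately. In the second, a poorly aligned input continues to work, but it is too large to be held for long without checking.

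*Proof.* *1) Common structure:* Every plant below has drift $\dot y=-1$, $\dot w=\frac12-w$, and zero drift in all other coordinates. On $\mathcal X$,
$$b=-y+\tfrac12y^2+\tfrac12w(1-w)-\tfrac12\le\tfrac32|y|-\tfrac38.$$
The margin condition therefore holds whenever
$$\|a\|\ge\tfrac32|y|. \tag{7}$$
Coordinates that are not mentioned are constant, and inputs that are not mentioned have no effect.

Let $p$ be the third state coordinate. Fix a smooth $\psi:\mathbb R\to[0,\pi/2]$ that vanishes outside $(0,5)$ and equals $\pi/2$ on $[1,4]$. For a dimension $d$ specified later, fix a unit vector $e\in\mathbb R^d$, and draw $\theta_0,\theta_1,\dots$ independently and uniformly from the unit sphere of $e^\perp$. Define $\Theta(p)=e$ for $p\le0$, and
$$\Theta(p)=\cos(\psi(p-5j))\,e+\sin(\psi(p-5j))\,\theta_j,\qquad p\in[5j,5j+5].$$
This is a curve of unit vectors whose first two derivatives are bounded by absolute constants. It equals $\theta_j$ on the $j$th *core* $[5j+1,5j+4]$.

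Let $T_j$ be the first time at which $p=5j$. Let $N_j$ be the number of holds that meet the *window* $[T_j,T_{j+1})$. The evolution up to $T_j$ is determined by the seed and $\theta_0,\dots,\theta_{j-1}$. Write $\mathcal F_j$ for the $\sigma$-algebra they generate.

For an integer $k\ge1$, put $\rho=\sqrt{8k/d}$. We will apply Lemma 4, conditionally on $\mathcal F_j$, to at most $k+1$ vectors from window $j$. Its conclusion is an event $E_j\in\mathcal F_{j+1}$ with $\mathbb P(E_j\mid\mathcal F_j)\ge1/2$. By the strong law for bounded martingale differences, the indices at which $E_j$ occurs have lower density at least $1/2$.

Suppose that, almost surely, $E_j$ implies $N_j>k$ and $T_j\le\tau_0(j+1)$ for all $j$. A window with $N_j>k$ contains at least $k$ samples, so almost surely
$$\liminf_{T\to\infty}N(T)/T\ge k/(2\tau_0). \tag{8}$$
By Fubini's theorem, (8) then holds almost surely for some fixed sequence $(\theta_j)$.

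*2) The first family, and claim 1:* We may assume $\bar n\ge35$, since otherwise claim 1 follows from claim 2. Let $d=\bar n-3$ and $\beta=\sqrt{s/\bar n}$. Use further coordinates $q\in\mathbb R^d$ and inputs $(u^0,u^1)\in\mathbb R\times\mathbb R^d$. With $A=1+\sup\|\Theta'\|$, set
$$z=q-\Theta(p),\qquad\chi=(1-2\|z\|)_+,\qquad\Phi(p,q)=Ap-\sqrt{1+\|z\|^2},$$
and define
$$\dot p=8\beta\chi u^0,\qquad\dot q=8\beta u^1,\qquad\dot y=-1+8\big(\chi\,\partial_p\Phi\,u^0+\nabla_q\Phi^\top u^1\big).$$

The norm and Lipschitz constant of $g$ are bounded by absolute constants, and $\|g\|_F^2\le64\beta^2(d+1)+O(1)=O(s)$. If $\|z\|\le1/4$, then $\chi\,\partial_p\Phi\ge1/2$. Otherwise $\|\nabla_q\Phi\|\ge1/\sqrt{17}$. In both cases (7) holds, so the plant belongs to $\Sigma$.

Along every trajectory, $y=-t+(\Phi+\sqrt2)/\beta$. Safety requires $y\ge-1$, and $\Phi\le Ap-1$. Hence $t\le(Ap+2)/\beta$, and we may take $\tau_0=5A/\beta$.

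During window $j$, the right-hand side depends on $\theta_j$ only through $\theta_j^\top q$ and $\theta_j^\top u^1$. This follows from
$$\|z\|^2=\|q\|^2-2q^\top\Theta+1,\qquad z^\top\Theta'=q^\top\Theta',\qquad z^\top u^1=q^\top u^1-\Theta^\top u^1.$$
Moreover, $q$ stays in the span of $q(T_j)$ and the values of $u^1$ used so far in the window. Lemma 4 therefore applies to $q(T_j)$ followed by the values of $u^1$ in the first $k$ holds, padded with zeros if there are fewer.

Take $k=\lfloor d/32\rfloor$, so that $\rho\le1/2$. If $E_j$ occurs and $N_j\le k$, then throughout the window
$$\|q-\theta_j\|^2\ge\|q\|^2-\|q\|+1\ge3/4.$$
Thus $\chi=0$ whenever $p$ is in the core, and $p$ cannot cross it. This contradicts $T_{j+1}<\infty$. Now (8) gives a rate of order $\beta d$, which is of order $\sqrt{s\bar n}$.

*3) The second family, and claims 4 and 5:* Let $d=m$ and
$$\dot p=2\Theta(p)^\top u,\qquad\dot y=-1+2\Theta(p)^\top u. \tag{9}$$
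Here $g$ has rank one and $a=2y\Theta$, so the plant belongs to $\Sigma$. We have $w\equiv1/2$ and $y=p-t$. Safety gives $|T_j-5j|\le1$, so we may take $\tau_0=5$, and every window lasts at most $7$. Apply Lemma 4 to the inputs of the first $k$ holds of window $j$.

Suppose inputs are bounded by $U$, $E_j$ occurs, and $N_j\le k$. Then the speed of $p$ in the core is at most $2\rho U$, and crossing the core requires $14\rho U\ge3$. This fails for $k=\lfloor m/(200U^2)\rfloor$. Claim 4 follows from (8) if $k\ge1$, and from claim 2 otherwise.

For a deterministic controller, choose the $\theta_j$ inductively. Simulate the first $m-2$ holds of window $j$ with all products $\theta_j^\top u$ replaced by zero. In this simulation $p$ cannot cross the core. Now choose $\theta_j$ orthogonal to $e$ and to those $m-2$ inputs. The true evolution agrees with the simulation, so $N_j\ge m-1$ for every $j$. This proves claim 5.

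*4) Claims 2 and 3:* Continue with (9). Suppose that $\rho\le1/112$, $E_j$ occurs, and $N_j\le k$. We construct another plant that the controller cannot distinguish from (9) before committing to a dangerous hold.

The points of $[5j+2,5j+3]$ that are first visited during a given hold form an interval, traversed at the constant speed $\nu=2\theta_j^\top u$. Holds with $\nu<1/14$ account for total length at most $1/2$. Some hold with $\nu\ge1/14$ therefore accounts for length at least $1/(2k)$. Fix this hold and its input $u$. Put $\Delta=1/(4k)$, and choose a rational $p_*$ such that $[p_*,p_*+\Delta]$ lies in the interior of its interval.

On $E_j$ we have $\nu\le2\rho\|u\|$. From a fixed countable dense set of unit vectors, choose $v$ so close to $u/\|u\|$ that
$$|\theta_j^\top v|\le\tfrac12,\qquad v^\top u\ge\frac{\|u\|}2\ge\frac\nu{4\rho}\ge2.$$
Write $\omega=w-\frac12$, and change the equation for $w$ to
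$$\dot\omega=-\omega+\phi\,v^\top u,\qquad\phi=\min\big\{(p-p_*)_++|\omega|,\ \operatorname{dist}(p,\mathbb R\setminus[5j+1,5j+4])\big\}.$$

The function $\phi$ is bounded by $3/2$, is $2$-Lipschitz, and vanishes outside the core. In the core $a=2y\theta_j+w\phi v$, whose component orthogonal to $v$ has norm at least $\sqrt3|y|$. The modified plant therefore belongs to $\Sigma$. For each sequence $(\theta_j)$ there are only countably many such modifications. Almost surely, the controller's guarantee holds for all of them with the same seed.

Since $\phi=0$ when $p\le p_*$ and $\omega=0$, the two plants produce identical trajectories and samples until $p$ first reaches $p_*$. By then the input and duration of the chosen hold are fixed. For the rest of that hold, $p$ and $y$ evolve as before.

Let $h=p-p_*\in[0,\Delta]$. We have $\omega\ge0$, and safety requires $\omega\le1/2$. Thus $\phi=h+\omega$, and
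$$\dot\omega\ge(v^\top u-1)(h+\omega)\ge\frac\nu{8\rho}(h+\omega). \tag{10}$$
As $\dot h=\nu$, the quantity $Q=\omega+h+8\rho$ satisfies $dQ/dh\ge Q/(8\rho)$. It starts at $8\rho$ and never exceeds one. Hence
$$\frac1{4k}=\Delta\le8\rho\log\frac1{8\rho}\le8\sqrt{8k/m}\,\log m.$$
This is impossible for $k=\lfloor c'(m/\log^2m)^{1/3}\rfloor$ with a small absolute constant $c'$. Thus $E_j$ implies $N_j>k$, and (8) proves claim 2.

If the CCF inequality also holds, then (10) at $h=\Delta$ gives
$$0\ge\sigma=y(\nu-1)+w\dot\omega+C\ge-\nu-\frac32+\frac{\nu\Delta}{16\rho}.$$
Since $\nu\ge1/14$, this implies $\Delta\le352\rho$, which is impossible for $k=\lfloor c'm^{1/3}\rfloor$. This proves claim 3. For both choices of $k$, the conditions $k\ge1$ and $\rho\le1/112$ hold once $m_0$ is large. ∎

Define the *optimal rate* by minimizing $\sup_\Sigma\limsup_T\mathbb EN(T)/T$ over controllers, and then taking the worst case over problems satisfying Assumptions 1 and 2.

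**Corollary 1 (Optimal Rates).** *Fix $M\ge M_0$ and $\gamma\le3/8$. For $n\ge3$ and $m\ge m_0$, the following hold with constants depending only on $M$ and $\gamma$.*

1. *If $m\le n$, the optimal rate is $\Theta(\sqrt{sm})$, for both safe and certifying controllers.*
2. *If $s=\bar n$, it is $\Theta(\bar n+m^{1/3})$ for certifying controllers. For safe controllers it is the same up to a factor $O(\log^{2/3}m)$.*
3. *For deterministic controllers it is $\Theta(m)$, for every $s$.*
4. *Let inputs be bounded by $U\ge1$, and let $n$, $s$, and $U$ vary with $m\to\infty$. The optimal rate is $o(m)$ if and only if $s=o(m)$ and $U\to\infty$.*

*Proof.* The lower bounds follow from Theorem 2 and Fatou's lemma, noting that $\sqrt{s\bar n}\ge s$. The upper bounds follow from Theorem 1. Use $k=s$ for part 1, $k=\max\{\bar n,\lceil m^{1/3}\rceil\}$ for part 2, and $k=\max\{s,\lceil K^2m/U^2\rceil\}$ for part 4. ∎

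**Remark 2.** For certifying controllers with unbounded inputs, the bounds also match whenever $m\le s^2n$ (take $k=s$) or $m\ge n^3$ (take $k=\lceil m^{1/3}\rceil$). We have not determined the optimal rate in the remaining range $s^2n<m<n^3$.

## V. Offline Data Collection

We now return to the setting of [1], where one dataset must certify a feedback on a whole region. A *design* adaptively chooses experiments $(x_i,u_i)\in\mathbb R^n\times\mathbb R^m$, observes $\dot x_i$, and eventually returns a map $\pi:\mathcal X\to\mathbb R^m$. It is *valid* if, for every plant in $\Sigma$, almost surely $\sigma(x,\pi(x))\le0$ throughout $\mathcal X$.

**Theorem 3 (Offline Sample Complexity).** *Let $\mathcal X$ be compact and let Assumption 1 hold. Suppose that $\nabla C\ne0$ at some interior point of $\mathcal X$, and that $\alpha(C)<0$ at every critical point of $C$ in $\mathcal X$. For $M$ sufficiently large, $\gamma$ sufficiently small, every $m\ge2$, and every $s$, the least worst-case expected number of experiments of a valid design is*
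$$\Theta\big(\gamma^{-n}m^{n/(n+2)}\big)\ \text{ with randomization},\qquad\Theta\big(\gamma^{-n}m\big)\ \text{ without it}.$$
*The designs attaining these bounds return smooth feedbacks certified by their datasets. Moreover, every plant in $\Sigma$ has a dataset of size $O(\gamma^{-n})$ that certifies a feedback on $\mathcal X$. All constants and thresholds are independent of $m$, $s$, and $\gamma$.*

The condition at critical points is necessary for $\Sigma$ to be nonempty. The exponent balances $k$ experiments to find an input against $(m/k)^{n/2}$ experiments to verify it.

*Proof.* *1) Upper bounds:* Take $k=\max\{\bar n,\lceil m^{n/(n+2)}\rceil\}$ in (2), so that $\gamma/(2K)\le r\le\gamma/K$. Cover $\mathcal X$ by $O(\gamma^{-n})$ open balls of radius $r$ centered in $\mathcal X$.

In each ball, compute (3) from $k+1$ experiments at the center. If $1+\|u_*\|\le\kappa$, apply $u_*$ at every point of a $\gamma/(4\Lambda\kappa)$-net of the ball. Accept it if $\sigma\le-\gamma/2$ at all these points. Repeat with a new $G$ until an input is accepted.

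By Lemma 3, the expected number of attempts is at most eight. Each costs $k+1+O(\kappa^n)=O(m^{n/(n+2)})$ experiments. By Lemma 1, an accepted input is certified on its whole ball. Since certified inputs form a convex set, a smooth partition of unity yields $\pi$.

The deterministic input of Lemma 3 costs $m+1$ experiments per ball to find and $O(1)$ to verify. The verification experiments alone form the dataset of size $O(\gamma^{-n})$.

*2) A family of plants:* By compactness, there is an $\epsilon>0$ such that $\|\nabla C\|<\epsilon$ implies $\alpha(C)\le-\epsilon$ on $\mathcal X$, and $\|\nabla C\|\ge\epsilon$ on some ball $B\subset\mathcal X$. Let $\gamma\le\epsilon$ and define
$$\Gamma(x)=\frac{(1-\operatorname{dist}(x,\mathcal X))_+\,\nabla C(x)}{\max\{\|\nabla C(x)\|,\epsilon\}^2},\qquad f=(\gamma-\alpha(C))\Gamma,\qquad g=\Gamma\tilde a^\top.$$
Here $\tilde a:\mathbb R^n\to\mathbb R^m$ is any $11$-Lipschitz map with $2\gamma\le\|\tilde a\|\le5\gamma$.

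On $\mathcal X$ we have $\lambda\triangleq\nabla C^\top\Gamma\in[0,1]$ and
$$b-\|a\|\le-\lambda\gamma+(1-\lambda)\alpha(C)\le-\gamma.$$
Since $g$ has rank at most one, these plants belong to $\Sigma$ for all large $M$, uniformly in $m$ and $s$. On $B$ they satisfy $\sigma=\gamma+\tilde a^\top u$.

Place $\Omega(\gamma^{-n})$ disjoint balls $B_j\subset B$ of radius $2\gamma$, with centers $o_j$. Fix a unit vector $e\in\mathbb R^m$ and unit vectors $\theta_j\perp e$. Let $\tilde a=4\gamma e$ outside these balls. On $B_j$ let
$$\tilde a=4\gamma(\cos\psi_j\,e+\sin\psi_j\,\theta_j),$$
where $\psi_j$ is a right angle on the inner ball $\|x-o_j\|\le\gamma$ and decreases linearly with the radius to zero at $\partial B_j$. An experiment depends on $\theta_j$ only if it lies in $B_j$, and then only through $\theta_j^\top u$. Let $N_j$ count the experiments in $B_j$.

*3) Randomized designs:* Draw the $\theta_j$ independently and uniformly. Fix $k\ge0$ and put $h=\frac14(k+1)^{-1/n}$. By a volume argument, the inner ball of $B_j$ contains $k+1$ disjoint open balls of radius $h\gamma$, which we fix in advance. If $N_j\le k$, one of them contains no experiment. Let $z$ be the center of the first such ball, and let $v=\pi(z)$. Validity implies $v\ne0$.

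From a fixed finite set of unit vectors, choose $v'$ with $v^\top v'\ge\|v\|/2$. Add $4(h\gamma-\|x-z\|)_+v'$ to $\tilde a$. This gives a plant in $\Sigma$ with the same observations, and hence the same returned feedback. There are finitely many such modifications, so validity for all of them implies, almost surely,
$$\gamma+4\gamma(\theta_j^\top v+h\,v^\top v')\le0.$$
In particular, $|\theta_j^\top v|>h\|v\|/2$.

Condition on the seed and the other hidden vectors. Apply Lemma 4 to the first $k$ inputs used in $B_j$, followed by $v$, with $v=0$ if $N_j>k$. This yields
$$\mathbb P(N_j\le k)\le\frac{4(k+1)}{(m-1)h^2}=\frac{64(k+1)^{(n+2)/n}}{m-1}.$$
For $m\ge129$, take $k+1=\lfloor((m-1)/128)^{n/(n+2)}\rfloor$ to obtain $\mathbb EN_j\ge(k+1)/2$.

For smaller $m$, it suffices that $N_j\ge1$ almost surely. This holds because no value of $\pi(o_j)$ is valid for both $\theta_j$ and $-\theta_j$. Summing over $j$ proves the randomized lower bound.

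*4) Deterministic designs:* Answer the first $m-2$ experiments in each $B_j$ with $\theta_j^\top u=0$. If another is requested there, fix $\theta_j$ orthogonal to $e$ and to those inputs. All answers are consistent with a plant in $\Sigma$, so the design stops.

If some $N_j\le m-2$, then $\theta_j$ can still be chosen orthogonal to $e$ and to all inputs used in $B_j$. Choose its sign so that $\theta_j^\top\pi(o_j)\ge0$. Then $\sigma(o_j,\pi(o_j))\ge\gamma$, contradicting validity. Hence $N_j\ge m-1$ for every $j$. ∎

## VI. Conclusion

With exact measurements and a CCF that holds with a margin, a controller can remain certified forever while sampling at a rate far below the number of its inputs. In the worst case this requires randomization, an effective rank small relative to $m$, and large inputs, and together these conditions suffice. The resulting rates are optimal when $m\le n$ and, for certifying controllers, when the rank is unrestricted. Offline, the same tradeoff between finding an input and verifying it gives the exponent $n/(n+2)$.

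Our controller relies on short bursts of precise measurements, and its constants are not optimized. The effect of noise and of a minimum sampling period remains open, as does the optimal rate for $s^2n<m<n^3$.
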